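\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\epsilon}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\phi}{\varphi}

\title{The Exact Label Cost of Sampling Near the Decision Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Labels collected near the decision boundary enlarge the region on which a classifier agrees with the Bayes rule. For a H\"older regression function $\eta$, existing theory describes this gain up to constant and logarithmic factors. We determine, up to a factor $1+o(1)$ and at every confidence level, how many labels are needed to be correct wherever $|\eta-1/2|>\eps$. One learner attains this number without knowing $\eta$, and no active learner does better, even on a small neighborhood of a known function. For a smooth decision boundary and H\"older exponent $\alpha<1$ the constant is explicit, the optimal sampling density is proportional to $(|\eta-1/2|+\eps)^{-2-d/\alpha}$, and unweighted $k$-nearest neighbor votes lose a factor less than $e/2$. We also prove that there is an exact minimax constant over a H\"older class with a margin condition.
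\end{abstract}

\section{Introduction}

Labels are often the most expensive part of building a classifier, and active learning saves them by choosing where to ask. A common recipe is to ask near the decision boundary, for instance at adversarial examples. Yu, Zeng, Zhang, Lin and Jin \cite{yu} gave a theoretical account of this recipe. Their main theorem describes a set on which the $k$-nearest neighbor ($k$-NN) classifier agrees with the Bayes classifier. They argue that this set grows when the training density is proportional to $|\eta-1/2|^{-\beta}$ with $\beta>0$. That analysis needs $\eta$ in order to choose the density, does not single out a best $\beta$, and has no lower bound. Minimax theory \cite{minsker,lck} gives the best power of the sample size for the width of the band where errors can occur, but leaves constant and logarithmic factors open.

We close this gap. The number of labels needed is, to first order, the value of a deterministic design problem times an explicit logarithm (Theorem~\ref{thm:main}). Across this threshold the probability of success jumps from $0$ to $1$. When $\eta$ varies slowly, we solve the design problem, show that $\beta=2+d/\alpha$ is the only optimal exponent, and bound the price of unweighted $k$-NN votes (Theorem~\ref{thm:explicit}). We then deduce an exact worst-case constant (Theorem~\ref{thm:minimax}).

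Section~\ref{sec:related} reviews earlier work and fixes the model. Section~\ref{sec:analysis} states the results, proves the lower bound and evaluates the constants. Section~\ref{sec:learner} constructs and analyzes the learner, and Section~\ref{sec:conclusion} concludes.

\section{Background and Related Work}\label{sec:related}

\subsection{Adversarial Attacks}

An adversarial attack moves an input to a nearby point where the prediction changes, so it produces points close to a decision boundary. Such points have been used to select training data \cite{dfal} and to extract models \cite{cloudleak}. We idealize this ability by letting the learner query any point. Our lower bound therefore covers every way of generating queries from the labels seen so far.

\subsection{Active Learning}

Castro and Nowak \cite{cn} found minimax rates for smooth decision boundaries, and Minsker \cite{minsker} treated H\"older regression functions. The strongest guarantee we know for our criterion is due to Locatelli, Carpentier and Kpotufe \cite{lck}. With known smoothness $\alpha\le1$ and margin exponent $\gamma<d/\alpha$, their learner is correct wherever $|\eta-1/2|$ exceeds a constant times $(\log(n/\delta)/n)^{\alpha/(2\alpha+d-\alpha\gamma)}$. The accompanying lower bounds concern excess risk and match the power of $n$. See \cite{kyz} for the role of the margin condition and \cite{ns,df} for neighborhood-based learners. Our first step is the elimination scheme of \cite{lck}. Measuring difficulty around a reference function follows Wang, Balakrishnan and Singh \cite{wbs}.

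Exact constants are known in sequential testing when the error probability $\delta$ tends to zero with the problem fixed \cite{chernoff,gk,dk}. Our design problem is of the same max--min type, and cone-shaped alternatives appear in Lipschitz bandits \cite{mcp}. The closest result of this kind is by Zhao \cite{zhao}, on certified maximization of a noisy Lipschitz function $f$. For smooth $f$ with interior maximizers and noise variance $\sigma^2$, it gives the first-order cost
\[
(d+1)(d+2)2^{-d}\sigma^2L^d\log(1/\delta)\int(\max f-f+\eps)^{-(d+2)},
\]
with the integrand as sampling density. Theorem~\ref{thm:explicit}(i) is the classification counterpart of that calculation. In that formula the limit $\delta\to0$ is taken first. At a fixed confidence level, the leading logarithm in our problem counts the places where an error could occur. Such factors are known to matter in finite bandits \cite{sjr}. Finding this one with its exact constant is our main task.

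\subsection{Classifiers and their theoretical properties}

Let $\X=[0,1]^d$, $0<\alpha\le1$, $L>0$ and $D=d/\alpha$. Distances, diameters and closed balls $B(x,t)\subset\X$ refer to the metric $\rho(x,z)=L\|x-z\|^\alpha$. A ball of radius $t$ has volume at most $vt^D$, where $v=\omega_dL^{-D}$ and $\omega_d$ is the volume of the Euclidean unit ball. Equality holds if the ball misses $\partial\X$, and the volume is at least $ct^D$ for $t\le1$. Put
\[
\Sigma=\{h:\X\to[-\tfrac12,\tfrac12]\ :\ |h(x)-h(z)|\le\rho(x,z)\text{ for all }x,z\}.
\]

Under $P_h$, a query at $x_i$ returns an independent label $y_i\in\{0,1\}$ with mean $\eta(x_i)=\frac12+h(x_i)$. A \emph{learner} chooses its queries sequentially, possibly at random, stops after $\tau<\infty$ of them, and outputs $\hat g:\X\to\{\pm1\}$. It is \emph{$\eps$-correct} if $\hat g$ equals the Bayes classifier $\operatorname{sign}h$ on $\{|h|>\eps\}$.

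The main theorem of \cite{yu} builds on the analysis of Chaudhuri and Dasgupta \cite{cd}. It states that for $n$ i.i.d.\ points from a distribution $\mu$, with probability $1-2\delta$, the $k$-NN classifier is correct on
\begin{equation}\label{eq:old}
\{x:\ |h(x)|>L\,r_p(x)^\alpha+C_0\}.
\end{equation}
Here $r_p(x)$ is the least Euclidean radius of a ball about $x$ with $\mu$-mass at least $p$, and the explicit quantities $p,C_0$ satisfy $p\ge k/n$ and $C_0^2\ge(d+1)\log n/(2k)$. For regression in the uniform norm without adaptive sampling, Korostelev \cite{kor} and Donoho \cite{donoho} found the exact constant, attained for $\alpha\le1$ by a cone-shaped kernel. What is the exact constant for the correct region when the learner chooses where to sample?

\section{Model Analysis}\label{sec:analysis}

Fix $\theta\in(0,1)$, $A>0$ and $0\le\gamma<D$. A \emph{reference function} is an $f\in\Sigma$ with two properties:
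\begin{itemize}
\item[(A1)] $|f(x)-f(z)|\le(1-\theta)\rho(x,z)$ for all $x,z$;
\item[(A2)] $\vol\{|f|\le t\}\le At^\gamma$ for all $t>0$.
\end{itemize}
The first says that $L$ strictly exceeds the H\"older constant of $f$, and the second is the usual margin condition. A learner built for one function needs no labels, so we ask for correctness on the neighborhood
\[
\U=\{h\in\Sigma:\ \vol\{h\ne f\}\le\eps^\gamma/\Lambda\},\qquad \Lambda=\log(1/\eps).
\]

The idea is as follows. To give $x$ the sign $\sigma$, the learner must rule out every $h$ with $\sigma h(x)<-\eps$. The hardest case is $f-\sigma\phi_{x,\sigma}$, where
\[
\phi_{x,\sigma}(z)=\big(\sigma f(z)+\eps-\rho(x,z)\big)_+ .
\]
A label at $z$ gives about $2\phi_{x,\sigma}(z)^2$ units of Kullback--Leibler information against it. Accordingly, for a finite measure $w$ on $\X$ with $L^2$ norm $\|\cdot\|_w$, say that $w$ \emph{certifies} $x$ if $\max_{\sigma=\pm1}\|\phi_{x,\sigma}\|_w\ge1$. Define
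\[
T_\eps(f)=\inf\{w(\X):\ w\text{ certifies every }x\in\X\},
\]
\[
N=\eps^{\gamma-D},\qquad \ell=\log(N/\delta),\qquad \bar n=N\eps^{-2}\ell,\qquad n^*=\tfrac12T_\eps(f)\,\ell .
\]

\begin{thm}\label{thm:main}
Fix $\kappa>0$. The following hold as $\eps\to0$, uniformly over reference functions $f$ and $\delta\in(0,1]$.
\begin{enumerate}
\item[(i)] There is a learner, given only $\alpha,L,\eps,\delta$, that is $\eps$-correct with probability $1-o(\delta)$ uniformly over $\Sigma$ and satisfies
\[
\inf_{h\in\U}P_h(\tau\le n^*+\kappa\bar n)\to1 .
\]
\item[(ii)] Every learner that is $\eps$-correct with probability at least $1-\delta$ on $\U$, even one that knows $f$, satisfies
\[
\inf_{h\in\U}P_h(\eps\text{-correct and }\tau\le n^*-\kappa\bar n)\to0 .
\]
\end{enumerate}
\end{thm}

If $\vol\{|f|\le\eps\}\ge c\eps^\gamma$, so that $\gamma$ is the true margin exponent, then $n^*\asymp\bar n$ by Lemma~\ref{lem:basic}. The threshold is then $(1+o(1))n^*$. The choice $\delta=1$ puts no restriction on the learner in (ii). Thus a fixed budget of $(1+\kappa)\frac12T_\eps(f)\log N$ labels allows success probability tending to one on $\U$, while with $(1-\kappa)\frac12T_\eps(f)\log N$ labels the worst-case success probability tends to zero.

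Part (ii) is proved in Section~\ref{sec:lower} and part (i) in Section~\ref{sec:learner}. In all proofs $\eps$ is small, constants may depend on the fixed parameters, and
\[
K=\log\Lambda,\qquad R=K^2\eps,\qquad \xi=e^{-\sqrt K}.
\]
Note that $\xi K^{O(1)}\to0$, $\xi^{-O(1)}=\Lambda^{o(1)}$ and $\ell\ge(D-\gamma)\Lambda$. \emph{Cells} and \emph{subcells} are the cubes of the first dyadic partitions of $\X$ with diameter at most $\eps/2$ and $\xi\eps$, respectively. A ball of radius $O(R)$ meets $K^{O(1)}$ cells. By (A1),
\begin{equation}\label{eq:support}
\phi_{x,\sigma}(z)\le\big(|f(x)|+\eps-\theta\rho(x,z)\big)_+ .
\end{equation}
So if $|f(x)|\le9K\eps$, then $\phi_{x,\sigma}$ is at most $R/2$ and vanishes outside $B(x,R/2)$.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $h\in\U$ and $t\ge\max(\eps,\Delta)$, then at most $Ct^\gamma\Delta^{-D}$ dyadic cubes of diameter $\Delta$ meet $\{|h|\le t\}$.
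\item[(b)] If $w$ certifies all points of $\{|f|\le K\eps\}$ outside $M$ cells, then
\[
T_\eps(f)\le w(\X)+4M\eps^{-2}+CK^{-2}N\eps^{-2}.
\]
\item[(c)] $c\,\eps^{-D-2}\vol\{|f|\le\eps\}\le T_\eps(f)\le CN\eps^{-2}$.
\item[(d)] Call a cell \emph{heavy} for $w$ if it contains an $x$ with $w(B(x,R))>\eps^{-2}/\xi$. If $w(\X)=O(N\eps^{-2})$, then at most $\xi K^{O(1)}N$ cells are heavy.
\end{enumerate}
\end{lem}

\begin{proof}
(a) These cubes lie in $\{|h|\le2t\}$, which has volume at most $A(2t)^\gamma+\eps^\gamma$.

(b) If $t\le|f(z)|+\eps$, an atom of mass $4/t^2$ at $z$ certifies $B(z,t/2)$. Hence mass $4\eps^{-2}$ certifies any one cell. By (a), $Ct^{\gamma-D}$ atoms of mass $4/t^2$ certify $\{t<|f|\le2t\}$. Sum over $t=2^iK\eps$, $i\ge0$.

(c) The upper bound is the same construction with $K$ replaced by $1$. If $w$ certifies $x$ and $|f(x)|\le\eps$, then \eqref{eq:support} gives $w(B(x,2\eps/\theta))\ge(2\eps)^{-2}$. Integrate over such $x$ and apply Fubini's theorem.

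(d) Choose one such $x$ in each heavy cell. No point lies in more than $K^{O(1)}$ of the balls $B(x,R)$.
\end{proof}

\subsection{Arbitrary learners}\label{sec:lower}

Let $\eps'=(1+\xi)\eps$ and $m=\lfloor N/\Lambda^2\rfloor$. An \emph{alternative} is a pair $a=(z_a,\sigma_a)$, where $\sigma_a=\pm1$ and $z_a$ is the center of a subcell meeting $\{|f|\le K\eps\}$. The set $\mathcal A$ of alternatives has size at most $N\Lambda^{o(1)}$. Put
\[
b_a=\big(\sigma_af+\eps'-\rho(z_a,\cdot)\big)_+ .
\]
As in \eqref{eq:support}, $b_a$ vanishes outside $B(z_a,R/2)$. On this ball $|f|$ and $|f-\sigma_ab_a|$ are at most $R$.

Let $\mathcal S_j$ be the family of $j$-element sets of alternatives whose centers are more than $R$ apart. For $S\in\mathcal S_m\cup\mathcal S_{m+1}$ define $f_S=f-\sum_{a\in S}\sigma_ab_a$. Write $c_a=\rho(z_a,\cdot)-\eps'$. The $b_a$ with $a\in S$ have disjoint supports, and $c_a+c_{a'}>0$ for distinct $a,a'\in S$. Therefore
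\[
f_S=\max\Big\{\min\big(f,\min_{a\in S,\,\sigma_a=1}c_a\big),\ \max_{a\in S,\,\sigma_a=-1}(-c_a)\Big\}\in\Sigma .
\]
Also $\vol\{f_S\ne f\}\le(m+1)vR^D\le\eps^\gamma/\Lambda$, so $f_S\in\U$. Since $\sigma_af_S(z_a)<-\eps$, correctness under $P_S=P_{f_S}$ forces $\hat g(z_a)=-\sigma_a$ for every $a\in S$.

Suppose $T_\eps(f)\ge cN\eps^{-2}$ for a fixed $c>0$. By Lemma~\ref{lem:basic}(b) with $w=0$, at least a constant times $N$ cells meet $\{|f|\le K\eps\}$. Greedy selection then shows that $\mathcal S_{m+1}$ is nonempty. Let $\bar P$ be the average of $P_S$ over $S\in\mathcal S_m$.

\begin{prop}\label{prop:lower}
Suppose $T_\eps(f)\ge cN\eps^{-2}$, and fix $\zeta\in(0,1)$ and $C_1>0$. Consider a learner that is $\eps$-correct with probability at least $1-\delta$ under every $P_S$. Let $w$ be $2/((1-\zeta)\ell)$ times the counting measure of its queries. Let $G$ be the event that the learner is $\eps$-correct, $\tau\le C_1\bar n$, and more than $N/K$ cells contain a point of $\{|f|\le K\eps\}$ that $w$ does not certify. Then $\bar P(G)\to0$.
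\end{prop}

In words, the queries of a successful learner form an almost feasible solution of the design problem. The proof turns each successful run with many uncertified points into many failed runs, by adding one alternative to $S$.

\begin{proof}
\emph{Many alternatives are poorly tested.} On $G$, discard the cells that are heavy for $w$ or lie within distance $R$ of a center of $S$. There are $o(N/K)$ of them. So at least $N/(2K)$ remaining cells contain an uncertified $x$ with $|f(x)|\le K\eps$. For each of these cells, let $z$ be the center of the subcell of $x$ and put $a=(z,\hat g(z))$. Then $S\cup\{a\}\in\mathcal S_{m+1}$. Since $b_a\le\phi_{x,\sigma_a}+2\xi\eps\mathbf 1_{B(x,R)}$, we have $\|b_a\|_w\le1+2\sqrt\xi$. Hence
\begin{equation}\label{eq:info}
I_a:=2\sum_{i\le\tau}b_a(x_i)^2=(1-\zeta)\ell\,\|b_a\|_w^2\le(1-\tfrac34\zeta)\ell .
\end{equation}

\emph{Their likelihood ratios are not too small.} Fix any $S\in\mathcal S_m$ and $a$ with $S\cup\{a\}\in\mathcal S_{m+1}$. Let $Z_a$ be the log-likelihood ratio of $P_{S\cup\{a\}}$ to $P_S$ at time $\tau$. For $p,q\in[\frac12-R,\frac12+R]$ and $t=\zeta/8$,
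\[
p^{1+t}q^{-t}+(1-p)^{1+t}(1-q)^{-t}\le1+2t(1+t)(1+CR)(p-q)^2 .
\]
Indeed, as a function of $q$, the left side has value $1$ and derivative $0$ at $q=p$, and its second derivative is $4t(1+t)(1+O(R))$. Thus $\exp\{-tZ_a-t(1+t)(1+CR)I_a\}$ is the stopped value of a nonnegative $P_S$-supermartingale started at $1$. Markov's inequality gives
\[
P_S\big(Z_a<-(1-\tfrac12\zeta)\ell,\ \ I_a\le(1-\tfrac34\zeta)\ell\big)\le e^{-\zeta^2\ell/80}.
\]
The expected number of $a$ for which this event occurs is $o(N/K)$. Remove from $G$ the event that there are more than $N/(4K)$ of them, and call the rest $G'$. Then $\bar P(G)\le\bar P(G')+o(1)$.

\emph{Counting failed runs.} Define
\[
E_{S,a}=\{\hat g(z_a)=\sigma_a,\text{ and }\hat g(z_{a'})=-\sigma_{a'}\text{ for all }a'\in S\}.
\]
By \eqref{eq:info}, on $G'$ at least $N/(4K)$ alternatives $a$ satisfy both $E_{S,a}$ and $Z_a\ge-(1-\zeta/2)\ell$. Changing measure, with $a$ ranging over alternatives such that $S\cup\{a\}\in\mathcal S_{m+1}$, we get
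\[
\frac N{4K}e^{-(1-\zeta/2)\ell}\sum_{S\in\mathcal S_m}P_S(G')\le\sum_{S\in\mathcal S_m}\sum_aP_{S\cup\{a\}}(E_{S,a}).
\]
For a fixed $S'\in\mathcal S_{m+1}$, the events $E_{S'\setminus\{a\},a}$ with $a\in S'$ are disjoint, and each is a failure under $P_{S'}$. So the right side is at most $\delta|\mathcal S_{m+1}|\le\delta|\mathcal S_m||\mathcal A|/(m+1)$. Since $\delta e^\ell=N$,
\[
\bar P(G')\le\frac{4K|\mathcal A|}{m+1}e^{-\zeta\ell/2}\le\Lambda^3e^{-\zeta\ell/2}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The event is empty unless $T_\eps(f)\ge2\kappa N\eps^{-2}$. If $\tau\le n^*-\kappa\bar n$ and $\zeta$ is a small enough constant, Lemma~\ref{lem:basic}(c) gives $w(\X)\le T_\eps(f)-\kappa N\eps^{-2}$. By Lemma~\ref{lem:basic}(b), more than $N/K$ cells then contain an uncertified point of $\{|f|\le K\eps\}$. The event in (ii) is therefore contained in $G$.
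\end{proof}

\subsection{The optimal density and $k$-nearest neighbors}

In this subsection $f$ is a fixed reference function with no zero on $\partial\X$, and $\vol\{|f|\le t\}\sim A_0t^\gamma$ as $t\to0$, with $A_0,\gamma>0$. Its local slope is $s=\lim_{\eps\to0}s_\eps$, where
\[
s_\eps=\sup\{|f(x)-f(z)|/\rho(x,z):\ 0<\rho(x,z)\le R\}.
\]
For example, $s=0$ if $f$ is Lipschitz and $\alpha<1$. Put
\[
u=|f|+\eps,\qquad c_0=\frac{(D+1)(D+2)}{2v},\qquad w^\circ(dx)=\frac{c_0\,dx}{u(x)^{D+2}},\qquad H(t)=\int_0^t\frac{\gamma y^{\gamma-1}\,dy}{(1+y)^{D+2}}.
\]
Integration by parts and dominated convergence, using (A2), give
\begin{equation}\label{eq:mass}
w^\circ\{|f|\le t\eps\}\sim c_0A_0H(t)\,\eps^{\gamma-D-2}\qquad(0<t\le\infty).
\end{equation}

\begin{thm}\label{thm:explicit}
\begin{enumerate}
\item[(i)] All limit points of $T_\eps(f)/w^\circ(\X)$ lie in $[(1-s)^{D+2},(1+s)^{2D+2}]$. In particular, if $s=0$, then
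\[
n^*\sim\frac{(D+1)(D+2)}{4v}\,\log\frac N\delta\int_\X\frac{dx}{(|f(x)|+\eps)^{D+2}} .
\]
\item[(ii)] If $s=0$, the learner of Section~\ref{sec:learner}, restricted to unweighted $k$-NN votes, satisfies Theorem~\ref{thm:main}(i) for this $f$ with $n^*$ replaced by $\chi n^*$, where
\[
\chi=\tfrac12\big(1+\tfrac1{D+1}\big)^{D+1}<e/2 .
\]
\item[(iii)] Let $s=0$. Suppose a learner is $\eps$-correct with probability at least $1-\delta$ on $\U$. Suppose also that, with probability tending to one uniformly on $\U$, it is $\eps$-correct and has $\tau\le(1+o(1))n^*$. Then for each $t>0$, the fraction of its queries with $|f(x_i)|\le t\eps$ tends to $H(t)/H(\infty)$ in $\bar P$-probability.
\end{enumerate}
\end{thm}

Part (iii) says that every optimal learner distributes its queries over the levels of $|f|$ as $w^\circ$ does. So among the densities proportional to $(|f|+c\eps)^{-\beta}$, only $c=1$, $\beta=2+d/\alpha$ is optimal.

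Consider the smooth boundary studied in \cite{yu}. Let $\alpha<1$, and let $f$ be $C^1$ with nonzero gradient on $\mathcal B=\{f=0\}$. Then $s=0$, $\gamma=1$, and $A_0=2\int_{\mathcal B}\|\nabla f\|^{-1}dS$ by the coarea formula. Since $H(\infty)=1/(D+1)$, for fixed $\delta$ we get
\begin{equation}\label{eq:smooth}
n^*\sim\frac{(D-1)(D+2)A_0}{4v}\,\eps^{-D-1}\Lambda .
\end{equation}
Equivalently, the smallest $\eps$ attainable with $n$ labels is asymptotic to
\[
\left(\frac{(D-1)(D+2)}{2(D+1)}\cdot\frac{L^D}{\omega_d}\int_{\mathcal B}\frac{dS}{\|\nabla f\|}\cdot\frac{\log n}{n}\right)^{1/(D+1)} .
\]

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
(i) Polar coordinates give $\int_{\mathbb R^d}(t-\rho(x,z))_+^2\,dz=t^{D+2}/c_0$.

Suppose $w$ certifies a measurable set $E\subset\{|f|\le K\eps\}$. Let $E^+$ be the set of $z$ with $\rho(x,z)<u(z)$ for some $x\in E$. For such a pair, (A1) gives $\rho(x,z)\le u(x)/\theta\le R$, so
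\begin{equation}\label{eq:close}
|u(x)-u(z)|\le s_\eps u(z).
\end{equation}
For both signs, $\phi_{x,\sigma}(z)\le(u(z)-\rho(x,z))_+$. Hence, by Fubini's theorem,
\begin{equation}\label{eq:dual}
w^\circ(E)\le\int_E\int(u(z)-\rho(x,z))_+^2\,w(dz)\,w^\circ(dx)\le(1-s_\eps)^{-D-2}w(E^+).
\end{equation}
Taking $E=\{|f|\le K\eps\}$ and using \eqref{eq:mass} proves the lower bound.

For the upper bound, let $|f(x)|\le9K\eps$ and choose $\sigma$ with $\sigma f(x)=|f(x)|$. The ball $B(x,u(x))$ misses $\partial\X$. On it,
\[
|\sigma f(z)+\eps-u(x)|\le s_\eps\rho(x,z),\qquad |u(z)-u(x)|\le s_\eps u(x).
\]
Thus $\phi_{x,\sigma}\ge(u(x)-(1+s_\eps)\rho(x,\cdot))_+$ and $\|\phi_{x,\sigma}\|_{w^\circ}^2\ge(1+s_\eps)^{-2D-2}$. Apply Lemma~\ref{lem:basic}(b) to $(1+s_\eps)^{2D+2}w^\circ$.

(ii) For the same $x$ and $\sigma$, let $B=B\big(x,\frac{D+1}{D+2}u(x)\big)$. The mean of $\rho(x,\cdot)$ over $B$ is $Du(x)/(D+2)$. So, uniformly in $x$,
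\[
\chi w^\circ(B)\sim\frac{(D+2)^2}{4u(x)^2},\qquad
\frac1{w^\circ(B)}\int_B\big(\sigma f+\eps-\rho(x,\cdot)\big)\,dw^\circ\sim\frac{2u(x)}{D+2}.
\]
Therefore $(\sigma,\mathbf 1_B)$ is a vote in the sense of \eqref{eq:vote} below, for a measure $w^*=(1+o(1))\chi w^\circ$. Apply Proposition~\ref{prop:upper}.

(iii) Fix $\zeta$ and let $w$ be as in Proposition~\ref{prop:lower}. With $\bar P$-probability tending to one, $w(\X)\le(1+o(1))w^\circ(\X)/(1-\zeta)$, and $w$ certifies $\{|f|\le K\eps\}$ outside at most $N/K$ cells. These cells have $w^\circ$-mass $o(w^\circ(\X))$.

Take $0<t'<t<t''$. Apply \eqref{eq:dual} to $\{|f|\le t'\eps\}$ and to $\{t''\eps<|f|\le K\eps\}$, with those cells removed. By \eqref{eq:close}, the enlarged sets lie in $\{|f|\le t\eps\}$ and in its complement, respectively. So the fraction in question is at least $(1-\zeta)H(t')/H(\infty)-o(1)$, and the complementary fraction is at least $(1-\zeta)(1-H(t'')/H(\infty))-o(1)$. Let $\zeta\to0$ and $t',t''\to t$.
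\end{proof}

We can now compare with the guarantee \eqref{eq:old}, allowing it to choose $\mu$ and $k$ with full knowledge of $f$.

\begin{prop}
In the setting of \eqref{eq:smooth}, suppose that for some $\mu$ and $k$ the set \eqref{eq:old}, with $h=f$, contains $\{|f|>\eps\}$. Then $n>\frac{e^2}2(d+1)\,n^*$ for small $\eps$.
\end{prop}

So even the $k$-NN version of our learner, which does not know $f$, needs fewer labels than that guarantee by a factor of more than $e(d+1)$.

\begin{proof}
Necessarily $C_0=c\eps$ with $0<c\le1$. Put $q=|f|-c\eps$. Then $\mu(B(x,q(x)))\ge k/n$ on $E=\{\eps<|f|\le K\eps\}$, and $|q-q(x)|\le s_\eps q(x)$ on each of these balls. Integrating against $q(x)^{-D}dx$ gives $\frac kn\int_Eq^{-D}\le(1+o(1))v$. By the coarea formula this forces $c<1$, and uniformly in $c$,
\[
\int_Eq^{-D}\sim\frac{A_0\,((1-c)\eps)^{1-D}}{D-1}.
\]
Now use $k\ge(d+1)\log n/(2c^2\eps^2)$ and $c^2(1-c)^{D-1}\le4(D-1)^{D-1}/(D+1)^{D+1}$ to get
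\[
\frac n{\log n}\ge(1-o(1))\frac{(d+1)A_0(D+1)^{D+1}}{8v(D-1)^D}\,\eps^{-D-1}.
\]
In particular $\log n\ge(D+1-o(1))\Lambda$. Dividing by \eqref{eq:smooth},
\[
\liminf\frac n{n^*}\ge\frac{d+1}2\Big(\frac{D+1}{D-1}\Big)^D\frac{(D+1)^2}{(D-1)(D+2)}>\frac{e^2}2(d+1).\qedhere
\]
\end{proof}

\subsection{The worst case under a margin condition}

Let $0<\gamma\le1$, $\gamma<D$, $A>A_1:=\max(2,v^{1/D})^\gamma$ and $0<t_0<\min(\frac12,2^{-\alpha}L)$. Let $\F$ consist of all $h\in\Sigma$ that satisfy (A2) and have $h\ge t_0$ on $\partial\X$. The last condition keeps the decision boundary inside the cube. We do not assume (A1). Define
\[
C_\theta=\limsup_{\eps\to0}\ \eps^{D+2-\gamma}\sup_{h\in\F}T_\eps\big((1-\theta)h\big).
\]

\begin{thm}\label{thm:minimax}
The limit $C^*=\lim_{\theta\to0}C_\theta$ exists in $(0,\infty)$. Both parts of Theorem~\ref{thm:main} hold with $\F$ in place of $\U$ and $\frac12C^*\bar n$ in place of $n^*$, where the learner in (i) may also depend on $\kappa$.
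\end{thm}

For a budget of $n$ labels, put
\[
\eps_n=\left(\frac{C^*(D-\gamma)}{2(D+2-\gamma)}\cdot\frac{\log n}n\right)^{1/(D+2-\gamma)} .
\]
Taking $\delta=1$, some learner is $(1+\kappa)\eps_n$-correct with probability tending to one uniformly on $\F$. For every learner, the worst-case probability of being $(1-\kappa)\eps_n$-correct tends to zero. This includes the Lipschitz case $\alpha=\gamma=1$, $d\ge2$.

\begin{proof}
Fix a small $\theta$. Lemma~\ref{lem:basic}(c) shows that $C_\theta<\infty$.

\emph{Upper bound.} Run the learner of Theorem~\ref{thm:main} with $L/(1-\theta)$ in place of $L$. Every $h\in\F$ is then a reference function, and its design value is $(1-\theta)^2T_{(1-\theta)\eps}((1-\theta)h)$. So part (i) holds on $\F$ with the threshold $\frac12(1-\theta)^{\gamma-D}C_\theta\bar n$.

\emph{Copying a function to smaller scales.} Fix $h\in\F$ and $\eps_0>0$, and let $r=(\eps/\eps_0)^{1/\alpha}\to0$. Let $M$ be the largest $d$-th power of an integer with $Mr^d\le(1-2\theta)(1-\theta)^\gamma r^{\alpha\gamma}$. Then $M\to\infty$. Let $Q$ be the cube centered in $\X$ that consists of $M$ tiles of side $r$.

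Let $\Phi:\X\to\X$ project onto $Q$, rescale the tiles to unit cubes, and fold them onto $\X$ by reflections. This map is $1/r$-Lipschitz in the Euclidean norm. So
\[
f=(1-\theta)\min\big\{\tfrac12,\ \max\big(r^\alpha h\circ\Phi,\ \rho(\cdot,Q)-r^\alpha\big)\big\}
\]
satisfies (A1). On each tile it is a scaled copy of $(1-\theta)h$. Off the open tiles it is at least $(1-\theta)t_0r^\alpha$.

We claim that $\vol\{|f|\le t\}\le(1-\theta)At^\gamma$ for all $t>0$. The part inside $Q$ has volume at most $(1-2\theta)At^\gamma$, by the choice of $M$. For $t<1/4$, the part outside $Q$ is empty unless $r^\alpha\le Ct$. In that case it lies within distance $Ct$ of $Q$, whose side is at most $Ct^{\gamma/d}$. Its volume is then at most $Ct^{\gamma+(D-\gamma)/d}$. This proves the claim for $t\le t_1$, with $t_1>0$ independent of $r$.

For $t\ge t_1$, let $f_0=\min\{\frac12,\rho(\cdot,x_0)\}$, where $x_0$ is the center of $\X$. Then $f\to(1-\theta)f_0$ uniformly, and $\vol\{f_0\le t\}\le A_1t^\gamma$. The claim follows because $A_1<A$ and $\theta$ is small. The same limit gives $f\ge t_0$ on $\partial\X$.

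In particular $f/(1-\theta)\in\F$. The choice $h=f_0$ gives $\vol\{|f|\le\eps\}\ge c\eps^\gamma$, so $C_\theta>0$ by Lemma~\ref{lem:basic}(c).

\emph{Lower bound.} Choose $h\in\F$ and a sufficiently small $\eps_0$ with
\[
T_{\eps_0}((1-\theta)h)\ge(1-\theta/2)C_\theta\,\eps_0^{\gamma-D-2}.
\]
Let $K_0$ be the value of $K$ at $\eps_0$, and let $w$ certify $\X$ for $f$. If $|f(x)|\le K_0\eps$, then by \eqref{eq:support} the function $\phi_{x,\sigma}$ is supported in a ball on which $|f|\le CK_0\eps_0r^\alpha<(1-\theta)t_0r^\alpha$. This ball lies in one open tile.

Restrict $w$ to an open tile, map it by $\Phi$, and multiply it by $r^{2\alpha}$. The result certifies $\{|(1-\theta)h|\le K_0\eps_0\}$ for $(1-\theta)h$ at accuracy $\eps_0$. By Lemma~\ref{lem:basic}(b), its mass is at least $(1-\theta)C_\theta\eps_0^{\gamma-D-2}$. Summing over the tiles, for all small $\eps$,
\[
T_\eps(f)\ge Mr^{-2\alpha}(1-\theta)C_\theta\,\eps_0^{\gamma-D-2}\ge(1-5\theta)C_\theta N\eps^{-2}.
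\]

The proof of Theorem~\ref{thm:main}(ii) uses only the functions $f_S$, so it remains to check that they lie in $\F$. They equal $f$ on $\partial\X$. Where $f_S\ne f$, we have $|f_S|=|\rho(z_a,\cdot)-\eps'|$ for some $a\in S$. Hence $\vol\{f_S\ne f,\ |f_S|\le t\}$ is at most $C(m+1)\eps^{D-1}t$ for $t\le\eps$, and at most $\eps^\gamma/\Lambda$ for $t\ge\eps$. Since $\gamma\le1$, both are $o(t^\gamma)$ uniformly in $t$. Thus $f_S\in\F$, and part (ii) holds on $\F$ with the threshold $\frac12(1-5\theta)C_\theta\bar n$.

Comparing the two bounds gives $(1-5\theta)C_\theta\le(1-\theta')^{\gamma-D}C_{\theta'}$ for all small $\theta,\theta'$. So $C^*$ exists in $(0,\infty)$, and the theorem follows by taking $\theta$ small in terms of $\kappa$.
\end{proof}

\section{Active Learning Near the Boundary}\label{sec:learner}

A \emph{vote} at $x$ for $(w,f,\eps)$ is a sign $\sigma$ and a measurable weight $\psi:\X\to[0,1]$, vanishing outside $B(x,R)$, such that
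\begin{equation}\label{eq:vote}
\int\psi\,\big(\sigma f+\eps-\rho(x,\cdot)\big)\,dw\ \ge\ \|\psi\|_w\ \ge\ 1 .
\end{equation}
The kernel version of the learner allows all weights. The $k$-NN version allows only indicators of balls centered at $x$, so each vote averages the labels of the $k$ nearest sample points, with $k$ depending on $x$. Put $\ell_0=\log(\eps^{-D-1}/\delta)=O(\ell)$.

\medskip\noindent\textbf{1) Screen.}
Let $\Delta_j$ be the diameter of a dyadic cube of level $j$, and let $J$ be the last level with $\Delta_J\ge K\eps$. Initially $\X$ is active. For $j=0,\dots,J$, query the center of each active cube of level $j$ exactly $\lceil\ell_0/(2\Delta_j^2)\rceil$ times. If the mean label $\bar y$ has $|\bar y-\frac12|>2\Delta_j$, give the cube the sign of $\bar y-\frac12$. Otherwise make its children active. Let $\X_0$ be the region left without a sign, and stop if it is empty.

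\medskip\noindent\textbf{2) Estimate.}
Let $\X_1$ be the union of the cells within distance $R$ of $\X_0$. Query the center of each subcell of $\X_1$ exactly $\lceil\eps^{-2}\sqrt\Lambda\rceil$ times, and let $\hat h$ equal $\bar y-\frac12$ on that subcell.

\medskip\noindent\textbf{3) Plan.}
The \emph{test points} are the $M$ centers of the subcells of $\X_0$. A \emph{plan} consists of a measure $w$, a set of skipped cells, and an allowed vote for $(w,\hat h,(1-3\xi)\eps)$ at each test point outside the skipped cells. Its cost is $w(\X)$ plus $K\eps^{-2}$ for each skipped cell. Choose a plan whose cost is within $1$ of the infimum. Skipping every cell is a plan, and the data so far take finitely many values, so this choice exists and is measurable.

\medskip\noindent\textbf{4) Vote.}
Put $\hat\ell=\log(M/\delta)+\sqrt\Lambda$ and $\lambda=(1+4\xi)\hat\ell/2$. Query a Poisson$(\lambda w(\X))$ number of i.i.d.\ points $x_i$ from $w/w(\X)$. The vote $(\sigma,\psi)$ at $x$ \emph{passes} if
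\[
W:=\sum_i\psi(x_i)\big[\sigma(y_i-\tfrac12)+(1-\xi)\eps-\rho(x,x_i)\big]>\sqrt{\hat\ell V/2},\qquad V:=\sum_i\psi(x_i)^2 .
\]
If all votes in an unskipped cell pass, give each of its subcells the sign of its vote.

\medskip\noindent\textbf{5) Repair.}
Query the center of each remaining cell $\lceil2\ell_0\eps^{-2}\rceil$ times, and give the cell the majority sign.

\begin{prop}\label{prop:upper}
Both versions are $\eps$-correct with probability $1-o(\delta)$, uniformly over $\Sigma$. Suppose $w^*(\X)=O(N\eps^{-2})$ and every $x$ with $|f(x)|\le9K\eps$ has an allowed vote for $(w^*,f,\eps)$. Then $\tau\le\frac12w^*(\X)\ell+o(\bar n)$ with probability $1-o(1)$, uniformly over $\U$.
\end{prop}

All but $o(\bar n)$ of the labels form one i.i.d.\ sample, as in the model of \cite{yu}. Learning its distribution is cheap because $\hat h$ needs to be accurate only in most cells. Correctness does not depend on $\hat h$ at all.

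\begin{proof}
\emph{Correctness.} Steps 1 and 5 involve $O(\eps^{-D})$ cubes. By Hoeffding's inequality, with probability $1-O(\eps\delta)$, all their empirical means are accurate to within $\Delta_j$ and $\eps/2$, respectively. On this event neither step gives a wrong sign to a point with $|h|>\eps$.

Suppose the sign $\sigma$ of the vote at $x$ is wrong, meaning that $\sigma h<-\eps$ somewhere in the subcell of $x$. Then $\sigma h(x_i)+(1-\xi)\eps-\rho(x,x_i)\le0$ for all $i$, so $W\le\sigma\sum_i\psi(x_i)(y_i-\eta(x_i))$. Given the plan and the $x_i$, Hoeffding's inequality shows that the vote passes with probability at most $e^{-\hat\ell}$. The sum over test points is at most $\delta e^{-\sqrt\Lambda}$.

\emph{Cost of Steps 1 and 2.} Let $h\in\U$, and condition on an outcome of Step 1 in which all means are accurate. The active cubes of level $j\ge1$ lie in $\{|h|\le8\Delta_j\}$. By Lemma~\ref{lem:basic}(a), Step 1 uses at most
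\[
C\ell_0\sum_{j\le J}\Delta_j^{\gamma-D-2}=O(K^{-2}\bar n)
\]
labels. Also $\X_0\subset\{|h|\le8K\eps\}$ and $\X_1\subset\{|h|\le2R\}$. So $\X_1$ has at most $N\Lambda^{o(1)}$ subcells. Hence Step 2 uses $o(\bar n)$ labels, and $\hat\ell\le(1+o(1))\ell$.

\emph{Few cells are affected by errors.} Call a cell of $\X_1$ \emph{bad} if one of its empirical means errs by more than $\xi\eps$, or if $|h-f|>\xi\eps$ somewhere in it. Each mean errs with probability at most $2e^{-2\xi^2\sqrt\Lambda}\le1/\Lambda$. A cell of the second kind contains the center of a ball of radius $\xi\eps/2$ inside $\{h\ne f\}$. These balls have bounded overlap, so there are at most $C\xi^{-D}N/\Lambda$ such cells.

Call a cell of $\X_0$ \emph{tainted} if it is within distance $R$ of a bad cell. The expected number of tainted cells is at most $N\Lambda^{-1+o(1)}$. With probability $1-o(1)$ there are at most $N/K^2$, and we assume this from now on. For a test point $x$ in an untainted cell, $|f(x)|\le9K\eps$ and
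\begin{equation}\label{eq:pilot}
|\hat h-h|\le2\xi\eps,\qquad|\hat h-f|\le3\xi\eps\qquad\text{on }B(x,R).
\end{equation}

\emph{A cheap plan exists.} Skip the cells that are tainted or heavy for $w^*$. There are $o(N/K)$ of them. At any other test point $x$, take a vote $(\sigma,\psi)$ for $(w^*,f,\eps)$. By \eqref{eq:pilot} and the Cauchy--Schwarz inequality,
\begin{align*}
\int\psi\,\big(\sigma\hat h+(1-3\xi)\eps-\rho(x,\cdot)\big)\,dw^*
&\ge\|\psi\|_{w^*}\big(1-6\xi\eps\sqrt{w^*(B(x,R))}\big)\\
&\ge(1-6\sqrt\xi)\|\psi\|_{w^*}.
\end{align*}
So these votes form a plan with the measure $w^*/(1-6\sqrt\xi)^2$. The chosen plan therefore costs at most $w^*(\X)+o(N\eps^{-2})$. In particular it skips $O(N/K)$ cells. By Chebyshev's inequality, Step 4 uses at most $\frac12w^*(\X)\ell+o(\bar n)$ labels with probability $1-o(1)$.

\emph{Few votes fail.} Condition on the plan, and consider one of its votes in an untainted cell. The bracket in $W$ has absolute value at most $1$ wherever $\psi\ne0$. By \eqref{eq:pilot} and the moment formulas for Poisson sums,
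\[
\mathbb EW\ge\lambda\|\psi\|_w,\qquad\mathbb EV=\lambda\|\psi\|_w^2,\qquad\max(\operatorname{Var}W,\operatorname{Var}V)\le\lambda\|\psi\|_w^2 .
\]
Since $\|\psi\|_w\ge1$, Chebyshev's inequality gives $W\ge(1-\xi)\lambda\|\psi\|_w$ and $V\le(1+\xi)\lambda\|\psi\|_w^2$, except with probability at most $2/(\xi^2\lambda)\le\Lambda^{-1/2+o(1)}$. In that case the vote passes, because $(1-\xi)^2(1+4\xi)>1+\xi$.

The expected number of failed votes in untainted cells is thus at most $N\Lambda^{-1/2+o(1)}$. With probability $1-o(1)$, Step 5 treats $O(N/K)$ cells and uses $o(\bar n)$ labels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $w^*$ certify $\X$ with mass at most $T_\eps(f)+1$. If $|f(x)|\le9K\eps$, choose $\sigma$ with $\|\phi_{x,\sigma}\|_{w^*}\ge1$. By \eqref{eq:support}, the pair $(\sigma,\phi_{x,\sigma}/R)$ is a vote. Apply Proposition~\ref{prop:upper} to the kernel version.
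\end{proof}

\section{Conclusion}\label{sec:conclusion}

The benefit of sampling near the decision boundary can be measured exactly. Correctness on $\{|\eta-1/2|>\eps\}$ costs $\frac12T_\eps\log(N/\delta)$ labels to first order. For slowly varying $\eta$ the optimal exponent of the sampling density is $2+d/\alpha$, and unweighted $k$-NN votes come within a factor $e/2$ of the optimum.

Several questions remain. The learner is given $\alpha$ and $L$, and we make no claim about the running time of its planning step. When the local slope $s$ is positive, and in the worst case of Theorem~\ref{thm:minimax}, the exact constant is given by a variational formula that we have not evaluated in closed form.

\end{document}
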